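# Counting the Optimal Policies of a Markovian Deteriorating System with Limited Imperfect Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a periodically inspected system that has $S$ operational deterioration levels and admits at most $N$ imperfect repairs between replacements. Under standard monotonicity assumptions, a discounted-cost optimal policy has one threshold per repair count, which leaves on the order of $S^{N+1}$ candidates. We ask how many of them can be uniquely optimal for a single system as its costs vary. For every fixed $N\ge1$, we determine the exact worst-case order in $S$. It is $S^{\lfloor\log_2N\rfloor+2}$ when the repair cost, replacement cost and failure penalty all vary. It is $S^{\lfloor\log_2(N+1)\rfloor+1}$ when the replacement cost is fixed, and $S^2$ when either of the other two costs is fixed. The bounds are explicit in $N$. They show that varying the repair cost and failure penalty together can produce superpolynomially many optimal policies in the number of states, whereas the other two pairs of costs produce only polynomially many.

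**Keywords:** Reliability, limited repairs, sensitivity analysis, parametric complexity, Markov decision processes.

## 1 Introduction

In this paper, we ask how many optimal policies a sensitivity analysis can encounter for a deteriorating system that may be repaired only a limited number of times. The deterioration law of a turbine blade, for example, is a property of the blade. The prices of a rework, a new blade and a failure differ between operators. A manufacturer who wishes to supply an optimal policy to every operator therefore needs a list of policies. Our objective is to determine how long this list must be in the worst case.

Threshold policies for Markovian deterioration go back to Derman [2] and Kolesar [5]. Lugtigheid et al. [7] studied repair restrictions over a finite horizon. The model we use is due to Kurt and Kharoufeh [6], who proved that an optimal policy has one deterioration threshold for each repair count. They also found the direction in which the decision regions move under one-way and two-way changes in the inspection, repair and replacement costs. Directional results for queueing control are given by Vercraene et al. [11]. Such results do not count policies. For the model of [6], with $S$ operational states and repair limit $N$, we know of no earlier bound better than the number of threshold policies, which has order $S^{N+1}$.

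The closest counting results concern shortest paths whose edge lengths depend linearly on a parameter. Gusfield [4] showed that an $n$-vertex graph has $n^{O(\log n)}$ different shortest paths between two given vertices as the parameter varies. Carstensen [1] and Mulmuley and Shah [8] gave lower bounds of the form $n^{\Omega(\log n)}$. Gajjar and Radhakrishnan [3] extended these to planar graphs and proved an upper bound for three parameters; see [9, 10] for further work. We borrow two ideas from this literature: Gusfield's halving of a layered structure, and the recursive use of quadratic terms to multiply the number of solutions while enlarging the instance by a constant factor. The theorems themselves do not transfer. Their constructions choose edge lengths freely. Here every repair has the same price, the transition matrices are stochastically ordered, and each threshold changes the factor by which all later costs are discounted.

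Our main results give the exact exponent of $S$ for every $N\ge1$, under the assumptions of [6].

| Costs that vary | Worst-case number of optimal policies, $N$ fixed |
|---|---|
| repair and replacement | $\Theta(S^2)$ |
| replacement and failure | $\Theta(S^2)$ |
| repair and failure | $\Theta(S^{\lfloor\log_2(N+1)\rfloor+1})$ |
| all three | $\Theta(S^{\lfloor\log_2N\rfloor+2})$ |

Thus, for $N\ge3$ and large $S$, almost all threshold policies of a given system are useless at all prices. On the other hand, two prices suffice to generate a number of policies whose degree in $S$ grows without bound. The failure penalty, which is not varied in [6], is essential to this effect.

Section 2 formulates the model and the counting problem. Section 3 bounds the number of ways in which the optimal costs can pass through successive repair stages. Section 4 proves the main theorems, and section 5 illustrates them.

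## 2 Model Description and Formulation

Let $S\ge2$ and $N\ge1$. The deterioration level lies in $\Psi=\{0,\dots,S\}$, where $S$ denotes failure, and $\Phi=\Psi\setminus\{S\}$. The number of completed repairs, called the *stage*, lies in $\Theta=\{0,\dots,N\}$. In state $(s,n)$ there are up to three actions.

- *Waiting* is allowed if $s\in\Phi$. It costs $c(s)\ge0$, and the next level is $s'$ with probability $P(s'|s,n)$. The next inspection costs $I$, plus a penalty $\rho$ if it finds a failure.
- *Repair* is allowed if $n<N$. It costs $M$ and leads instantly to $(0,n+1)$.
- *Replacement* costs $R$ and leads instantly to $(0,0)$.

We take $0<M\le R$, $\rho>0$ and a discount factor $\beta\in(0,1)$. The minimum expected discounted cost $\vartheta$ satisfies

$$\vartheta(s,n)=\min\{w(s,n),Z(n)\}\quad(s\in\Phi),\qquad \vartheta(S,n)=Z(n),\tag{1}$$

where

$$w(s,n)=c(s)+\beta I+\beta\rho P(S|s,n)+\beta\sum_{s'\in\Psi}P(s'|s,n)\vartheta(s',n),$$

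$$Z(N)=R+\vartheta(0,0),\qquad Z(n)=\min\{M+\vartheta(0,n+1),\,Z(N)\}\quad(n<N).$$

The inspection cost adds $\beta I/(1-\beta)$ to the value of every action. It therefore has no effect on the policy, and we set $I=0$.

A *system* is a triple $(\beta,c,P)$ satisfying the three assumptions of [6].

**Assumption 1:** *The cost $c(s)$ is nondecreasing in $s$.*

**Assumption 2:** *For all $j$ and $n$, the sum $\sum_{s'\ge j}P(s'|s,n)$ is nondecreasing in $s\in\Phi$.*

**Assumption 3:** *For all $j$ and $s\in\Phi$, the same sum is nondecreasing in $n$.*

We use two consequences established in [6]. First, $\vartheta(0,n)$ is nondecreasing in $n$ [6, Proposition 2]. Hence repair is preferred to replacement in the stages below some $k\in\Theta$, and replacement is preferred from stage $k$ on. Second, if $Z(n)$ in (1) is replaced by any constant, the resulting stopping problem has an optimal threshold rule. This follows from the monotone value iteration of [6, Lemma 2].

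A stationary policy is *strictly optimal* at $(M,R,\rho)$ if, in every state, its action is the only one attaining the minimum cost. Let $A$ be a subset of the three costs. Fix a system and the costs outside $A$, and count the policies that are strictly optimal for some values of the costs in $A$. We denote by $\nu_A(S,N)$ the largest such count over all systems and all values of the fixed costs.

## 3 Structural Properties

We first separate the stages. Let $u_n(s;\rho,y)$ be the optimal cost of the stopping problem in stage $n$ when stopping costs $y\in\mathbb R$. For $t\in\Psi$, *rule $t$* waits exactly in the states $s<t$. Its cost $u_{n,t}(s;\rho,y)$ is affine in $(\rho,y)$, and the coefficient of $y$ is $\mathbb E[\beta^\tau]$, where $\tau$ is the stopping time. Some rule is optimal from all starting states at once. Put

$$F_n(\rho,y)=u_n(0;\rho,y)=\min_{t\in\Psi}u_{n,t}(0;\rho,y).$$

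With $z=Z(N)$, the optimality equations reduce to

$$Z(n-1)=\min\{z,\ M+F_n(\rho,Z(n))\}\quad(1\le n\le N),\qquad z=R+F_0(\rho,Z(0)).\tag{2}$$

**Lemma 1:** *Let $\psi$ be the minimum of finitely many maps $y\mapsto A+\delta y$. Suppose each has either $\delta\in[0,\beta]$, or $\delta=1$ and $A>0$, and that at least one is of the first kind. Then the unique fixed point of $\psi$ is the minimum of $A/(1-\delta)$ over the maps of the first kind.*

**Proof:** Maps of the second kind exceed $y$ everywhere. A map of the first kind exceeds $y$ to the left of $A/(1-\delta)$ and is below $y$ to the right of it. $\square$

**Proposition 1:** *Strict optimality of a policy persists under small changes of the costs, and under small changes of $P$ that preserve Assumptions 2 and 3. Moreover, a strictly optimal policy exists for a dense set of $(M,R,\rho)$.*

**Proof:** By (2), $z$ is a fixed point of a map of the form in Lemma 1. Indeed, slope 1 arises only when every rule involved is rule 0, and then the intercept is at least $R$. Hence $z$, and with it $\vartheta$, is unique and depends continuously on the data. This proves the first claim.

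By (2), we may use $(M,z,\rho)$ as coordinates in place of $(M,R,\rho)$. A tie between repair and replacement means $M+F_{n+1}(\rho,Z(n+1))=z$, which holds for at most one $M$ given $(z,\rho)$. Given $\rho$, a tie $w(s,n)=Z(n)$ holds for at most one value of $Z(n)$, because $w(s,n)$ has slope at most $\beta$ in $Z(n)$. Also, $Z(n)$ strictly increases when $M$ and $z$ both increase. So each of the finitely many ties occurs on a closed set with empty interior. $\square$

By Proposition 1 and continuity, the policies that are strictly optimal somewhere form the shortest list containing an optimal stationary policy for every $(M,R,\rho)$.

Mixing each row of $P$ with a small multiple of the uniform distribution preserves Assumptions 2 and 3. It also preserves any finite collection of strictly optimal policies. For upper bounds, we may therefore assume that all transition probabilities are positive.

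Next, we describe one stage geometrically. Let $G_{n,t}=\sum_{s\in\Phi}u_{n,t}(s;\cdot,\cdot)$. The coefficient of $y$ in $G_{n,t}$ strictly decreases with $t$, since raising $t$ to $t+1$ never shortens $\tau$ and lengthens it from state $t$. The *region* of rule $t$ is the open convex subset of $(0,\infty)\times\mathbb R$ on which $G_{n,t}$ is the unique minimum. Equivalently, it is the set on which $t$ is the only rule optimal from all starting states. An *edge* is a one-dimensional intersection of the closures of two regions.

The regions, the edges and the function $F=F_n$ have the following properties, with $m=3S$.

- **(L1)** There are at most $m$ edges. They cover the complement of the regions and meet only at endpoints. Each edge $a$ is the graph of an affine function $y=a(\rho)$ on an interval $J_a$ that is closed in $(0,\infty)$.
- **(L2)** There is a *top* region and a *bottom* region. For each $\rho$, they contain $(\rho,y)$ for all sufficiently large and all sufficiently negative $y$, respectively.
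- **(L3)** The function $F$ is concave, and is affine on the closure of each region. For each $\rho$, $F(\rho,\cdot)$ is an increasing bijection of $\mathbb R$.

The edge count holds because the adjacency graph of the at most $S+1$ regions is simple and planar. The rest of (L1), and (L2), hold because the $G_{n,t}$ have distinct slopes in $y$. Property (L3) uses the positivity of the transition probabilities.

We call any subdivision and function satisfying (L1)–(L3) a *layer*. A *cascade of depth $D\ge1$* consists of layers $0,\dots,D$ and numbers $\mu_1,\dots,\mu_D>0$. A *trajectory* is a vector $(M,\rho,y_0,\dots,y_D)$, with $M\in\mathbb R$ and $\rho>0$, such that

$$y_{n-1}=\mu_nM+F_n(\rho,y_n)\qquad(1\le n\le D).\tag{3}$$

It is determined by $M$, $\rho$ and any one $y_n$. Its *trace* records, for each layer $n$, the region or the edges containing $(\rho,y_n)$. A trace is *regular* if it consists of regions only.

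Two monotonicity properties follow from (3).

- With $M$ and $\rho$ fixed, all the $y_n$ increase together to $+\infty$.
- With $\rho$ and $y_j$ fixed, raising $M$ drives $y_n$ strictly upward to $+\infty$ for $n<j$, and strictly downward to $-\infty$ for $n>j$.

Let $a$ and $b$ be edges in layers $j>i$. For each $\rho\in J_a\cap J_b$, exactly one trajectory meets both. We call it their *connection* and denote its value of $M$ by $M_{ab}(\rho)=M_{ba}(\rho)$. The connection is continuous in $\rho$.

The key observation is that **$M_{ab}$ is convex**. Starting from $y_j=a(\rho)$, property (L3) makes $y_i$ a jointly concave function of $(M,\rho)$ that increases in $M$. The epigraph of $M_{ab}$ is therefore the convex set on which $y_i\ge b(\rho)$.

In what follows, let $p(D)=(4mD)^{\lfloor\log_2D\rfloor}$.

**Lemma 2:** *Let $a$ and $b$ be edges in different layers of a cascade of depth $D$. Then $J_a\cap J_b$ is a union of at most $p(D)$ intervals, possibly single points, such that $M_{ab}$ is affine on each interval and the connection has a constant trace in its interior.*

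**Proof:** We use induction on $D$. Let $e$ be an edge in a third layer, which can exist only if $D\ge2$. Let $X_e$ be the set of $\rho$ at which the connection meets $e$. List $a,b,e$ in order of their layers as $e_1,e_2,e_3$. A trajectory is determined by $M$, $\rho$ and its point on $e_2$. Hence

$$X_e=\{\rho\in J_{e_1}\cap J_{e_2}\cap J_{e_3}:\ M_{e_1e_2}(\rho)=M_{e_2e_3}(\rho)\}.$$

One of these two pairs lies in a subcascade of depth at most $\lfloor D/2\rfloor$. By the induction hypothesis, its function is affine on each of at most $p(\lfloor D/2\rfloor)$ intervals covering its domain. The other function is convex. On each such interval, the two functions therefore agree on a subinterval or in at most two points. Thus $X_e$ has at most $4p(\lfloor D/2\rfloor)$ boundary points.

Cut $J_a\cap J_b$ at these points for all of the at most $m(D-1)$ edges $e$. This gives at most one interval if $D=1$. Otherwise it gives at most

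$$1+4m(D-1)\,p(\lfloor D/2\rfloor)\le p(D)$$

intervals. In the interior of each, the connection meets a fixed set of edges. By continuity, its trace is constant there.

Along such an interval, each $F_n$ agrees with a fixed affine function. The equation determining $M_{ab}(\rho)$ is then linear in $(M,\rho)$, with a positive coefficient of $M$. So $M_{ab}$ is affine on the interior, and by continuity on the whole interval. $\square$

Convexity lets us charge all crossings of two connections to the shorter one. This is what keeps the exponent logarithmic. Lemma 3 converts the bound on connections into a bound on regular traces.

**Lemma 3:** *A cascade of depth $D$ has at most $(4mD)^2p(D)$ regular traces. At most $7m^2D^2$ of them occur at any one value of $\rho$, and at most $7m^2D^2$ occur at any one value of $M$.*

**Proof:** A regular trace persists under small perturbations. We can therefore realize it by a trajectory whose $\rho$ is not an endpoint of any $J_a$ or of any interval in Lemma 2, and whose $M$ differs from every $M_{ab}(\rho)$.

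*First move.* Raise all the $y_n$, keeping $M$ and $\rho$ fixed. If no edge is ever met, the trace consists of the top regions. Otherwise there is a first edge $b$, and it is unique by the choice of $(M,\rho)$. The original trace is obtained from the current one by replacing $b$ with the region below it.

*Second move.* Keep the trajectory on $b$ and raise $M$. If no further edge is met, then by (L2) the original trace is determined by $b$. Otherwise, stop when some further edge $a$ is first met. The trajectory is now the connection of $a$ and $b$. The original trace is recovered from $b$ and the current trace, as follows. In layers with index at most that of $b$, replace each edge by the region below it. In the other layers, replace each edge by the region above it.

By Lemma 2, the number of regular traces is at most

$$1+m(D+1)+m^2D(D+1)p(D)\le(4mD)^2p(D).$$

Now suppose that $\rho$ or $M$ is fixed. We may change the fixed value slightly without losing any of the finitely many regular traces that occur there. We may thus assume that a fixed $\rho$ is not an endpoint of any $J_a$. Likewise, we may assume that a fixed $M$ is not a value that some $M_{ab}$ takes on a nondegenerate interval. By convexity, $M_{ab}$ then takes this value at most twice.

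In either case, the trajectories on an edge $b$ form a curve, parametrized by the free cost, that meets each edge of another layer at most twice. These meetings cut the curve into at most $1+2mD$ arcs of constant trace. The first move alone now gives the bound $1+m(D+1)(1+2mD)\le7m^2D^2$. $\square$

## 4 Sensitivity Analysis

We now state the main results. They hold for all $S\ge2$ and $N\ge1$.

**Theorem 1:** *With $d=\lfloor\log_2N\rfloor+2$,*

$$\Big(\frac{S-1}{N+1}\Big)^{d}\le\nu_{\{M,R,\rho\}}(S,N)\le(24NS)^{d}.$$

**Theorem 2:** *With $d'=\lfloor\log_2(N+1)\rfloor+1$,*

$$\Big(\frac{S-1}{N+1}\Big)^{d'}\le\nu_{\{M,\rho\}}(S,N)\le\big(24(N+1)S\big)^{d'}.$$

**Theorem 3:** *For $A=\{M,R\}$ and for $A=\{R,\rho\}$,*

$$\Big(\frac{S-1}{N+1}\Big)^{2}\le\nu_A(S,N)\le126N^3S^2.$$

The lower bounds are attained for every prescribed $\beta\in(0,1)$, by systems whose transition probabilities are all positive. Note that $d'$ is the number of binary digits of $N+1$. Taking $S=(N+1)^2+1$ in Theorem 2 gives a decision process with $O(N^3)$ states and more than $(N+1)^{\log_2(N+1)}$ strictly optimal policies at a single replacement cost.

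**Proof of the upper bounds:** Fix $k\in\Theta$. Consider the strictly optimal policies that use repair in stages $n<k$ and replacement in stages $n\ge k$, and choose one witnessing cost vector for each. At these cost vectors, (2) reads

$$Z(n-1)=M+F_n(\rho,Z(n))\quad(1\le n\le k),\qquad Z(n-1)=Z(n)\quad(n>k).$$

Form layers $0,\dots,N$ from the subdivisions of the stages. For $n>k$, replace $F_n$ by the function $(\rho,y)\mapsto y$, which also satisfies (L3). Then $y_n=Z(n)$ satisfies (3), with $\mu_n=1$ for $n\le k$ and $\mu_n=0$ for $n>k$.

By strict optimality, the trace is regular. It lists the thresholds, and so it determines the policy. Now replace the zero values of $\mu_n$ by a small positive number, keeping each $(M,\rho,y_N)$ fixed. The finitely many traces are unchanged, and we have a cascade of depth $N$.

Apply Lemma 3 with $m=3S$ and sum over $k$. This gives the bound $(N+1)(12NS)^d\le(24NS)^d$ in Theorem 1, and $63(N+1)N^2S^2\le126N^3S^2$ in Theorem 3.

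For Theorem 2, $R$ is fixed, and the trajectories also satisfy

$$y_N=\mu_0M+R+F_0(\rho,y_0)\tag{4}$$

with $\mu_0=0$. By Lemma 1, for each $M>0$ and $\rho>0$, equations (3) and (4) have a unique solution. It depends continuously on $M$, $\rho$ and $\mu_0,\dots,\mu_N\ge0$. We can thus make all the $\mu_n$ positive without changing the traces of the witnesses. The formula in Lemma 1 then shows that $y_N$, and hence every $y_n$, increases strictly to $+\infty$ with $M$.

Cutting the cycle (3)–(4) at layer $i$ gives a cascade of depth $N+1$ whose two end layers are copies of layer $i$. Here $R$ is absorbed into $F_0$. A solution that meets an edge $b$ of layer $i$ is the connection of the two copies of $b$.

Take a witness whose $\rho$ avoids the endpoints of all edges and of all intervals that Lemma 2 provides for these connections. Raise $M$. If no edge is ever met, the trace consists of the top regions. Otherwise, stop when some edge $b$ is first met. Replacing each edge in the current trace by the region below it recovers the original trace. So there are at most

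$$1+m(N+1)p(N+1)\le\big(12(N+1)S\big)^{d'}$$

regular traces. Summing over $k$ and using $N+1<2^{d'}$ completes the proof. $\square$

For the lower bounds, we move the costs along a parabola in the $(\rho,M)$ plane. We first analyze the scalar recursion that results.

Fix an integer $K\ge2$ and numbers $0\le\kappa_1<\dots<\kappa_L$. A *scheme* consists of slopes $B_i$, weights $\eta_i\ge0$ and levels $\alpha_{i,h}$, for $1\le i\le L$ and $1\le h\le K-1$. For $\theta\in\mathbb R$, it generates

$$x_1=0,\qquad v_i=x_i+\kappa_i\theta^2+B_i\theta,\qquad x_{i+1}=x_i-\eta_i\sum_{h=1}^{K-1}(v_i-\alpha_{i,h})^+.\tag{5}$$

The *pattern* of $\theta$ is the array of signs of the numbers $v_i-\alpha_{i,h}$. *Scaling by $\varepsilon>0$* means multiplying $\theta$ and the slopes by $\varepsilon$, and the levels by $\varepsilon^2$. This multiplies every $x_i$ and $v_i$ by $\varepsilon^2$, so it preserves patterns.

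**Lemma 4:** *Let $L=2^r$ and $\omega>0$. For any $0\le\kappa_1<\dots<\kappa_L$, there are a scheme and a set $T$ of $K^{r+1}$ values of $\theta$ whose patterns are distinct and contain no zero. Moreover, $B_1=1$, while all other slopes, all weights and levels, and all elements of $T$ are less than $\omega$ in absolute value.*

**Proof:** We use induction on $r$. For $r=0$, take $B_1=1$, $\eta_1=0$ and $K$ small positive values of $\theta$. Place the levels between the corresponding values of $v_1$.

Now let $\kappa_1<\dots<\kappa_{2L}$ be given. Apply the induction hypothesis to $\kappa_2,\kappa_4,\dots,\kappa_{2L}$, and mark the resulting objects with tildes. With $\kappa_0=\tilde B_0=0$, put

$$\Delta_i=\kappa_{2i}-\kappa_{2i-2}>0,\qquad \sigma_i=\frac{\tilde B_i-\tilde B_{i-1}}{2\Delta_i}.$$

After scaling, we may assume that $|\xi|+|\sigma_i|<1/2$ for all $i$ and all $\xi\in\tilde T$.

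Let step $2i$ of the new scheme have the slope, weight and levels of step $i$ of the old one. For the odd steps, take large numbers $\Lambda_i$ and set

$$B_{2i-1}=\Lambda_i,\qquad \eta_{2i-1}=2\Delta_i/\Lambda_i,\qquad \alpha_{2i-1,h}=\Lambda_i\big(h-\tfrac12-\sigma_i\big).$$

Let $T$ consist of the numbers $\theta=j+\xi$ with $j\in\{0,\dots,K-1\}$ and $\xi\in\tilde T$.

Fix such a $\theta$ and let $\min_i\Lambda_i\to\infty$. We follow the steps in order. As long as $x_{2i-1}$ stays bounded,

$$\frac{v_{2i-1}-\alpha_{2i-1,h}}{\Lambda_i}\to\theta-h+\tfrac12+\sigma_i.$$

This limit is positive for $h\le j$ and negative for $h>j$. The amount subtracted in step $2i-1$ therefore tends to

$$2\Delta_i\sum_{h=1}^{j}\big(\theta-h+\tfrac12+\sigma_i\big)=\Delta_i(\theta^2-\xi^2)+(\tilde B_i-\tilde B_{i-1})(\theta-\xi).$$

These amounts telescope. By induction on $i$,

$$x_{2i}\to\tilde x_i(\xi)-\kappa_{2i}(\theta^2-\xi^2)-\tilde B_i(\theta-\xi),\qquad\text{and so}\qquad v_{2i}\to\tilde v_i(\xi).$$

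Hence, whenever all the $\Lambda_i$ are large enough, the odd steps record $j$ and the even steps reproduce the old pattern of $\xi$. The $K|\tilde T|$ patterns are then distinct and free of zeros, and all weights are below $\omega$.

Finally, fix $\Lambda_2,\dots,\Lambda_L$ and scale by $1/\Lambda_1$. Then $B_1=1$, while all other slopes, all levels and all elements of $T$ are $O(1/\Lambda_1)$. Taking $\Lambda_1$ large completes the induction. $\square$

Intuitively, the odd steps subtract the leading digit of $\theta$, so that the even steps can repeat their work $K$ times. It remains to realize (5) by a system satisfying Assumptions 1–3.

**Proof of the lower bounds:** Let $K=\lfloor(S-2)/(N+1)\rfloor+1$, so that $K\ge(S-1)/(N+1)$. If $K=1$, Proposition 1 suffices. Assume $K\ge2$ and fix any $\beta\in(0,1)$.

*Step 1: A family of systems.* Call the states $1,\dots,S-2$ *marginal* and the state $S-1$ *worn*. There are at least $(N+1)(K-1)$ marginal states. Put $q_n=1-n/N$. The transitions in stage $n$ are as follows.

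- From state 0, the system stays with probability $q_n$ and moves to the marginal state $s$ with probability $\pi_{s,n}$. It fails with probability $1/2$ if $n=N$, and with probability 0 if $n<N$. Otherwise it becomes worn.
- From a marginal state, it fails with probability $f_n$. Otherwise it becomes worn.
- From the worn state, it fails.

We require

$$\pi_{s,0}=0,\qquad \sum_s\pi_{s,n}\le\frac1{2N},\qquad 0<f_0<\dots<f_N=1.\tag{6}$$

Assumption 2 is then immediate. Assumption 3 holds because $q_n+\sum_s\pi_{s,n}\le q_{n-1}$ and the failure probabilities are nondecreasing in $n$. Neither depends on how the marginal states are numbered.

Let $R_0=4/(1-\beta)$. Set $c(0)=0$, and give each marginal state a cost $c(s)=(1-\beta)\gamma_s\ge0$, to be chosen below. Number the marginal states in order of cost. Let $c(S-1)$ exceed all these costs and $R_0+1$. Then Assumption 1 holds. We use only cost vectors with $M,\rho<2$ and $|R-R_0|<1$, so that $R>3/(1-\beta)>M$.

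*Step 2: The optimality equations.* State $(0,0)$ is absorbing and free, so $Z(N)=R$ and $0<Z(n)\le R$. Waiting is strictly best in state $(0,0)$ and strictly suboptimal in the worn state.

Put $g=\beta/(1-\beta)$. At a marginal state,

$$Z(n)-w(s,n)=(1-\beta)\big(Z(n)-gf_n\rho-\gamma_s\big).$$

For $n\ge1$, define

$$\delta_n=\frac{\beta(1-q_n)}{1-\beta q_n}\in(0,\beta],\qquad \eta_{s,n}=\frac{(1-\beta)\pi_{s,n}}{1-q_n}.$$

Waiting in state 0 for as long as the system stays there, and acting optimally afterwards, costs

$$\delta_n\Big[Z(n)+\tfrac{\rho}{2}\mathbf 1\{n=N\}-\sum_s\eta_{s,n}\big(Z(n)-gf_n\rho-\gamma_s\big)^+\Big].\tag{7}$$

This is less than $Z(n)$. So waiting is strictly best in state 0, and (7) equals $\vartheta(0,n)$. Furthermore, $M+\vartheta(0,n)<3+\beta R<R$, so repair strictly beats replacement whenever it is allowed.

Let $\Gamma_n=\delta_{n+1}\cdots\delta_N$ and $\lambda_n=\sum_{h=n}^{N-1}1/\Gamma_h$, with $\Gamma_N=1$ and $\lambda_N=0$. Note that $\Gamma_{N-1}=\beta$ and $\lambda_N<\lambda_{N-1}<\dots<\lambda_0$. Define

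$$V_{s,n}=\frac{Z(n)-gf_n\rho-\gamma_s}{\Gamma_n}.$$

The sign of $V_{s,n}$ decides whether to wait at the marginal state $s$ in stage $n$. From $Z(n-1)=M+\vartheta(0,n)$ and (7), we obtain

$$\frac{Z(n)}{\Gamma_n}=R+\lambda_nM+\tfrac{\rho}{2}\mathbf 1\{n<N\}+X_n,\qquad X_N=0,\quad X_{n-1}=X_n-\sum_s\eta_{s,n}V_{s,n}^+.\tag{8}$$

*Step 3: The parameters.* For $\chi\in\{0,1\}$ and small $\theta,\zeta$, consider the cost vectors

$$M=1+\theta^2,\qquad \rho=1-\theta/g,\qquad R=R_0+\chi(\zeta-\theta).$$

Given small numbers $b_0,\dots,b_{N-1}$, set

$$f_n=\Gamma_n\Big(\chi+\frac1{2g}+b_n\Big)\qquad(n<N).$$

When all $b_n=0$, these numbers are positive and strictly increasing, with $f_{N-1}=\beta\chi+(1-\beta)/2<1$. So they satisfy (6) for all small $b_n$.

To *assign* a marginal state $s$ to stage $n$ with a small level $\alpha$, we set

$$\gamma_s=\Gamma_n\big(R_0+\lambda_n-g(\chi+b_n)+\alpha\big)\quad\text{if }n<N,\qquad \gamma_s=R_0-g+\alpha\quad\text{if }n=N,$$

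and we put $\pi_{s,n'}=0$ for $n'\ne n$. These costs are positive because $R_0>g$. Unassigned marginal states have zero cost and are not entered. Substitution into (8) gives, for a state assigned to stage $n$,

$$V_{s,n}=X_n+\lambda_n\theta^2+b_n\theta+\chi\zeta-\alpha\quad(n<N),\qquad V_{s,N}=(1-\chi)\theta+\chi\zeta-\alpha.\tag{9}$$

To place step $i$ of a scheme in stage $n$, assign $K-1$ marginal states to that stage, with levels $\alpha_{i,h}$ and weights $\eta_{s,n}=\eta_i$. If $n<N$, also set $b_n=B_i$. A step placed in stage 0 is the last one, so its weight is irrelevant, and we keep $\pi_{s,0}=0$. In stages that receive no step, set $b_n=0$.

*Theorem 2.* Take $\chi=0$, so that $R=R_0$ is fixed. Apply Lemma 4 with $L=2^{\lfloor\log_2(N+1)\rfloor}$, $\kappa_i=\lambda_{N+1-i}$ and $\omega$ small. Place step $i$ in stage $N+1-i$. For small $\omega$, all requirements of Steps 1 and 3 hold. Since $\kappa_1=0$ and $B_1=1$, equations (8) and (9) coincide with (5). The values $\theta\in T$ therefore give $K^{d'}$ distinct sets of decisions at the assigned states.

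*Theorem 1.* Take $\chi=1$. Apply Lemma 4 with $L=2^{\lfloor\log_2N\rfloor}$, $\kappa_i=\lambda_{N-i}$ and $\omega$ small, and scale the scheme so that $B_1$ is small too. Place step $i$ in stage $N-i$. At $\zeta=0$, equations (8) and (9) again coincide with (5).

Choose $K$ values of $\zeta$ so close to zero that none of the patterns changes. Assign $K-1$ further states to stage $N$, with weight zero and with levels separating these values. By (9), stage $N$ records $\zeta$ and the other stages record $\theta$. This gives $K\cdot K^{\lfloor\log_2N\rfloor+1}=K^d$ distinct sets of decisions.

*Theorem 3.* Take $f_n=\Gamma_n/(2g)$ for $n<N$, and let all weights be zero. By (8),

$$V_{s,N}=R-g\rho-\gamma_s,\qquad V_{s,N-1}=R+\frac{M-\gamma_s}{\beta}.$$

The forms $R-g\rho$ and $R+M/\beta$ are linearly independent in $(M,R)$, and also in $(R,\rho)$. Assign $K-1$ states with distinct small levels to each of these two stages. Either pair of costs then produces $K^2$ distinct sets of decisions near $(M,R,\rho)=(1,R_0,1)$.

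*Step 4: Removing ties.* The only ties left are equations $V_{s,n}=0$ for states $s$ not assigned to stage $n$. Since $\sum_s\eta_{s,n}<1$, every $V_{s,n}$ strictly increases with $R$. For $n<N$ it also strictly increases with $M$, while $V_{s,N}$ strictly decreases with $\rho$. Whichever two or three costs are free, the ties therefore form a nowhere dense set. A small move of each witness removes them without changing the decisions at the assigned states. We obtain the required number of strictly optimal policies.

Finally, mix each row of $P$ with a small multiple of the uniform distribution. By Proposition 1, all these policies remain strictly optimal. $\square$

After the last step, each policy in the construction visits every state with positive probability, starting from a new system. The policies thus differ in their actual behavior. Their costs, however, are very close, so the lower bounds concern exact optimality and do not rule out short lists of nearly optimal policies. The lower bounds are also trivial when $S\le N+2$. We have not determined the growth in $N$ for fixed $S$.

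## 5 Numerical Illustrations

We close with two examples.

**Example 1:** The table lists the exponent of $S$ for several repair limits.

| Repair limit $N$ | 1 | 2 | 3 | 4 | 7 | 9 | 100 |
|---|---|---|---|---|---|---|---|
| $M$ or $\rho$ fixed | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| $R$ fixed | 2 | 2 | 3 | 3 | 4 | 4 | 7 |
| All three costs vary | 2 | 3 | 3 | 4 | 4 | 5 | 8 |
| All threshold policies | 2 | 3 | 4 | 5 | 8 | 10 | 101 |

The examples of [6] use $N=9$. With that limit, the number of threshold policies has order $S^{10}$. The worst-case number that are ever strictly optimal for one system has order $S^5$.

**Example 2:** We illustrate the doubling step of Lemma 4 with $K=2$, $L=4$ and $\kappa_i=i$, scaled so that the data are easy to read. Take

$$B=(64000,\ 22,\ 64000,\ 6),\qquad \eta=(0.001,\ 0.5,\ 0.001,\ 0),\qquad \alpha=(160000,\ 0,\ 768000,\ 0).$$

Recursion (5) gives the following values, rounded to one decimal.

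| $\theta$ | $-2$ | $-1$ | $1$ | $2$ | $14$ | $15$ | $17$ | $18$ |
|---|---|---|---|---|---|---|---|---|
| Signs in steps 1 and 3 | $-$ | $-$ | $-$ | $-$ | $+$ | $+$ | $+$ | $+$ |
| $v_2$ | $-36$ | $-20$ | $24$ | $52$ | $-36.2$ | $-20.2$ | $23.7$ | $51.7$ |
| $v_4$ | $4$ | $-2$ | $-2$ | $2$ | $4.0$ | $-2.1$ | $-2.1$ | $1.9$ |

Steps 2 and 4 produce all four sign combinations on the first four values of $\theta$. Steps 1 and 3 make them repeat these combinations on the last four. This gives $K^3=8$ distinct patterns.
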